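# Exact Optimality Gap and Globally Optimal Power Control for Over-the-Air Federated Edge Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In over-the-air federated edge learning (Air-FEEL), transmit powers are usually chosen to minimize an upper bound on the optimality gap. If the bound is loose, its minimizer need not be the best policy. We determine the worst-case gap exactly, for smooth Polyak–Łojasiewicz (PL) losses and for gradient and receiver noise of bounded variance. The formula holds for any number of rounds and any channel gains, once the model dimension is large enough. It covers every policy whose effective steps stay below an explicit threshold, and we prove that crossing this threshold never helps. It corrects and sharpens the optimality-gap theorem of Cao, Zhu, Xu and Cui. We then show that the best choice of powers and learning rates, under peak and average power constraints, is the solution of a convex program. The upper bound includes white Gaussian receiver noise. For that special case we show that two of its three terms are exact, and we bracket the third.

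## I. Introduction

Training models on data held by wireless devices is a central task of edge intelligence. In *federated edge learning* (FEEL), a server broadcasts a model, the devices return gradients, and the server updates the model. The uplink becomes a bottleneck as the number of devices grows. *Over-the-air FEEL* (Air-FEEL) lets all devices transmit at once, so that the channel forms the sum. Fading and noise then enter the update, and the transmit powers decide how much harm they do.

Computation over a multiple-access channel goes back to Nazer and Gastpar [2], and was brought to FEEL in [3], [4]. Cao, Zhu, Xu and Cui [1] proposed to choose the powers by minimizing a bound on the optimality gap. Their Theorem 1 gives such a bound for smooth PL losses, and they minimize it approximately by successive convex approximation. The later papers [5], [6] bound the gap through the bias and mean squared error of aggregation, and again optimize upper bounds.

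Sharper results have since appeared in optimization theory. For noiseless gradient descent, the classical PL rate [7] was improved in [8], [9]. Cortild and Ketels [10] obtained the exact factor $(1-\mu s)^2$ for steps $s\le 1/L$, and an upper bound for longer steps. Lower bounds that match up to constants were proved without noise in [11], and for the variance term in [12]. For *convex* losses, the exact worst case of stochastic gradient descent under prescribed step sizes was found by Grimmer and Shen [13] and by Condat and Richtárik [14]. We know of no exact counterpart for noisy descent on PL losses.

This paper supplies one. We first derive a formula for the worst-case gap of a given power control policy. The main difficulty is the lower bound. Every noise sample must raise the loss at the full curvature $L$, and the increase must then decay at the slowest possible rate through all later rounds. We construct losses on which both happen for every schedule. We then show that the formula becomes convex after a change of variables, which yields a policy that is globally optimal for the true worst-case gap.

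## II. System Model

We use the system of [1], with one server, $K$ devices and $N$ rounds. The learning rate may change between rounds, as in [5].

### A. Learning Model

The loss $F:\mathbb R^q\to\mathbb R$ is differentiable and has a finite infimum $F^\star$. The initial model satisfies $F(w_1)-F^\star\le\Delta$. In round $n$, device $k$ receives $w_n$ and computes the estimate $g_{k,n}=\nabla F(w_n)+\zeta_{k,n}$.

### B. Basic Assumptions on the Learning Model

Fix $0<\mu<L$.

**Assumption 1 (Smoothness).** For all $w,w'$,
$$F(w')\le F(w)+\nabla F(w)^T(w'-w)+\tfrac L2\|w'-w\|^2 .$$

This is the inequality used in the proof in [1], where $L$ is the largest coordinate-wise constant.

**Assumption 2 (PL inequality).** For all $w$, $\|\nabla F(w)\|^2\ge2\mu(F(w)-F^\star)$.

**Assumption 3 (Variance bound).** Given the past, the errors $\zeta_{k,n}$ are independent across devices and have mean zero. Their $i$-th coordinates have variance at most $\sigma_i^2$, where $\sum_i\sigma_i^2\le\sigma^2$.

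### C. Communication Model

Let $h_{k,n}\ge0$ be the channel gains, $p_{k,n}\ge 0$ the powers and $\eta_n\ge0$ the learning rates. The server performs the update
$$w_{n+1}=w_n-\frac{\eta_n}{K}\Big(\sum_kh_{k,n}\sqrt{p_{k,n}}\,g_{k,n}+z_n\Big).$$
Given the past, the receiver noise $z_n$ is independent of the $\zeta_{k,n}$, has mean zero, and has variance at most $N_0$ in each coordinate. The additive white Gaussian noise (AWGN) of [1] is a special case, and the analysis there uses only these properties. Put
$$a_{k,n}=\frac{\eta_nh_{k,n}\sqrt{p_{k,n}}}{K},\qquad s_n=\sum_ka_{k,n},\qquad v_n=\sigma^2\sum_ka_{k,n}^2+\frac{qN_0\eta_n^2}{K^2}.$$
We call $s_n$ the *effective step*. The update becomes
$$w_{n+1}=w_n-s_n\nabla F(w_n)+\xi_n,\tag{1}$$
where, given the past, $\xi_n$ has mean zero and $\mathbb E\|\xi_n\|^2\le v_n$.

A *policy* is a choice of $\{p_{k,n},\eta_n\}$, made in advance from the channel gains. It is *feasible* if
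$$0\le p_{k,n}\le\bar P_k,\qquad \frac1N\sum_np_{k,n}\le\tilde P_k\qquad\text{for all }k,n.\tag{2}$$
The *worst-case gap* $W$ of a policy is the supremum of $\mathbb E[F(w_{N+1})]-F^\star$ over all losses, initial models and noise laws satisfying the assumptions above.

## III. Convergence Analysis for Air-FEEL with Adaptive Power Control

Let $\omega=\sqrt{\mu/L}$, and define
$$r(s)=\max_{0\le\theta\le\pi/2}\{\cos\omega\theta-\mu s\cos\theta\},\qquad s^\star=\frac{\sin(\omega\pi/2)}{\omega L}.\tag{3}$$
The $\theta$-derivative of the expression in braces is $\omega^2\sin\theta\,(Ls-S(\theta))$, where $S(\theta)=\sin\omega\theta/(\omega\sin\theta)$. Since $x\cot x$ decreases, $S$ increases from $1$ to $Ls^\star$.

Hence the maximizer is $\theta=0$ for $s\le1/L$, and there $r(s)=1-\mu s$. It is $\theta=\pi/2$ for $s\ge s^\star$, and there $r(s)=\cos(\omega\pi/2)>0$. In all cases, with $\bar s=\min\{s,s^\star\}$, the maximizer satisfies
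$$\sin\omega\theta=\omega L\bar s\sin\theta,\qquad r(s)=\cos\omega\theta-\mu\bar s\cos\theta.\tag{4}$$

**Theorem 1 (Exact optimality gap).** *Define*
$$\Phi=\Delta\prod_{n=1}^Nr(s_n)^2+\frac L2\sum_{n=1}^Nv_n\prod_{j=n+1}^Nr(s_j)^2.\tag{5}$$

*(a) If $s_n\le s^\star$ for all $n$, then $W\le\Phi$, in every dimension $q$.*

*(b) If $q\ge q_0:=(2N+2)(2N(K+1)+1)$, then $W\ge\Phi$ for every policy.*

*In particular, $W=\Phi$ when both conditions hold.*

We prove the two parts in turn, and write $\pi_n=\prod_{j>n}r(s_j)$.

### A. Proof of the Upper Bound

Divide the loss by $L$ and shift it, so that $L=1$, $F^\star=0$ and $\mu=\omega^2$. Put $\nu=\sqrt{1-\mu}$ and $\alpha=\nu/\omega$, so that $1+\alpha^2=1/\mu$. Define $H\ge0$ and the closed sets $C_\rho$ by
$$H(c)^2=\sup_w\{2F(w)-\|w-c\|^2\},\qquad C_\rho=\{c:H(c)\le\rho\}.$$
By this definition and by Assumption 1, respectively,
$$2F(w)\le\rho^2+\operatorname{dist}(w,C_\rho)^2,\qquad H(w-\nabla F(w))^2=2F(w)-\|\nabla F(w)\|^2.\tag{6}$$
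The first lemma is an error bound, proved by an argument of Ekeland's type [15].

**Lemma 1.** *If $0\le\rho'\le\rho$ and $c\in C_\rho$, then $\operatorname{dist}(c,C_{\rho'})\le\alpha(\rho-\rho')$.*

*Proof.* Fix $\alpha'>\alpha$. The function $\max\{H,\rho'\}+\|\cdot-c\|/\alpha'$ is lower semicontinuous and coercive. Let $c'$ be a minimizer. Comparison with $c$ gives $\|c'-c\|\le\alpha'(\rho-\rho')$.

Suppose that $H':=H(c')>\rho'$. Then $H\ge H'-\|\cdot-c'\|/\alpha'$ near $c'$. The function $\phi=\frac12\|\cdot\|^2-F$ is convex, and its conjugate is $\phi^*=\frac12(H^2+\|\cdot\|^2)$. So $c'$ locally minimizes the convex function
$$x\mapsto\phi^*(x)-c'^Tx+(H'/\alpha')\|x-c'\| .$$
By the subdifferential sum rule, some $w\in\partial\phi^*(c')$ has $\|w-c'\|\le H'/\alpha'$. For this $w$ we have $c'=w-\nabla F(w)$. Now (6) and Assumption 2 give $H'\le\alpha\|\nabla F(w)\|\le(\alpha/\alpha')H'$, a contradiction.

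Thus $c'\in C_{\rho'}$, and we let $\alpha'\downarrow\alpha$. ∎

The next lemma treats one noiseless step. For Lipschitz gradients, the case $s\le1/L$ is due to [10].

**Lemma 2.** *For $0\le s\le s^\star$, $F(w-s\nabla F(w))\le r(s)^2F(w)$.*

*Proof.* The claim is trivial if $F(w)=0$. Otherwise, translate and rescale so that $w=0$, $2F(0)=1$ and $\nabla F(0)=-Ge$ with $\|e\|=1$. Then $\omega\le G\le1$. By (6), $Ge\in C_{\rho_0}$, where $\rho_0=\sqrt{1-G^2}\le\alpha G$.

If $s\le1$, Lemma 1 gives
$$\operatorname{dist}(sGe,C_{(1-\mu s)\rho_0})\le(1-s)G+\alpha\mu s\rho_0\le(1-\mu s)G .$$
Then (6) gives $2F(sGe)\le(1-\mu s)^2$. From now on let $1<s\le s^\star$.

*Step 1: a moving ball.* Define $t_0,\beta_0\in[0,\pi/2]$ by $G\cos\beta_0=\omega\cos t_0$ and $G\sin\beta_0=\sin t_0$. As a function of $t_0$, the quantity $t_0-\omega\beta_0$ has derivative $1-\mu/G^2\ge0$. It therefore lies in $[0,(1-\omega)\pi/2]$. For $\beta\in[\beta_0,\pi/2]$ put
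$$t=t_0+\omega(\beta-\beta_0)\in[\omega\beta,\pi/2],\quad \ell=\frac{\sin t}{\sin\beta},\quad \rho=\nu\cos t,\quad d=\omega\cos t-\ell\cos\beta .$$
At $\beta_0$ we have $\ell=G$, $\rho=\rho_0$ and $d=0$, by continuity if $\beta_0=0$. Direct calculation gives
$$(d\sin\beta)'=\nu^2\sin t\sin\beta,\qquad \ell'=\frac d{\sin\beta},\qquad d'=\alpha|\rho'|-\ell'\cos\beta,\tag{7}$$
and $1-\rho^2=\ell^2+d^2+2\ell d\cos\beta$. In particular $d\ge0$ and $\ell'\ge0$.

We claim that $\delta:=\operatorname{dist}(\ell e,C_\rho)\le d$. By Lemma 1, $\delta$ is Lipschitz in $\beta$. Take a point of differentiability at which $V:=\delta-d>0$, and let $c\in C_\rho$ be nearest to $\ell e$. Since $2F(0)=1$, we have $\|c\|^2\ge1-\rho^2$. This rearranges to
$$e^T(c-\ell e)\ge d\cos\beta-\frac{\delta^2-d^2}{2\ell}.$$
Lemma 1 also gives $\delta'\le\alpha|\rho'|-\ell'e^T(c-\ell e)/\delta$. Combining these with (7),
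$$V'\le\ell'V\Big(\frac{\cos\beta}\delta+\frac{\delta+d}{2\ell\delta}\Big)\le V\Big(\cot\beta+\frac{\ell'}\ell\Big)=V\,(\ln\sin t)'.$$
So $\max\{V,0\}/\sin t$ is nonincreasing. It tends to $0$ as $\beta\downarrow\beta_0$. This is clear if $\beta_0>0$, and if $\beta_0=0$ it follows from $\delta\le(\ell-G)+\alpha(\rho_0-\rho)=O(\beta^2)$. The claim follows.

Let $R=\cos t-\omega\ell\cos\beta=\nu^2\cos t+\omega d$, which lies in $[0,\cos t]$. By Lemma 1, $\operatorname{dist}(\ell e,C_{\nu R})\le d+\alpha(\rho-\nu R)=\omega R$. Hence (6) gives
$$2F(\ell e)\le(\cos t-\omega\ell\cos\beta)^2.\tag{8}$$

*Step 2: steps within the range of $\ell$.* Let $t_1$ and $\ell_1=\sin t_1$ be the values of $t$ and $\ell$ at $\beta=\pi/2$. If $sG\le\ell_1$, choose $\beta$ with $\ell=sG$. Since $t\ge\omega\beta$ and $G\ge\omega$, we get $0\le R\le\cos\omega\beta-\mu s\cos\beta\le r(s)$. Now (8) proves the lemma in this case.

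*Step 3: longer steps.* Suppose that $sG>\ell_1$. The function $x\mapsto2F(xe)-x^2$ is concave. It equals $1$ at $x=0$, and by (8) it is at most $1-2\ell_1^2$ at $x=\ell_1$. So $2F(xe)\le1+x^2-2x\ell_1$ for $x\ge\ell_1$. This bound increases in $x$, which gives
$$2F(sGe)\le1+(s^\star G)^2-2s^\star G\ell_1 .$$
It suffices to prove that
$$2\ell_1\ge s^\star(G+\mu/G),\tag{9}$$
because then $2F(sGe)\le1-\mu s^{\star2}=\cos^2(\omega\pi/2)\le r(s)^2$.

Regard both sides of (9) as functions of $t_0$, and write $\dot G=dG/dt_0=\nu^2\sin t_0\cos t_0/G$. The two sides agree at $t_0=0$. Their difference has derivative $(1-\mu/G^2)(2\cos t_1-s^\star\dot G)$. Integrating the first identity in (7) gives
$$\omega\cos t_1\ge\nu^2\sin t_0\cos\beta_0=\omega\dot G .$$
Since $s^\star\le\pi/2<2$, the derivative is nonnegative, and (9) follows. ∎

*Proof of Theorem 1(a).* Return to the original units. Apply Assumption 1 at the point $w_n-s_n\nabla F(w_n)$. The term linear in $\xi_n$ has conditional mean zero, so (1) and Lemma 2 give
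$$\mathbb E[F(w_{n+1})]-F^\star\le r(s_n)^2\big(\mathbb E[F(w_n)]-F^\star\big)+\tfrac L2v_n .$$
Iterating this inequality gives (5). ∎

### B. Proof of the Lower Bound

We build nonsmooth losses and then smooth them by sup-convolution, a technique of Lasry and Lions [16].

Let $\Psi_0\ge0$ be a finite function that has a zero, with $\Psi_0-\frac{L_0}2\|\cdot\|^2$ concave. Call $g$ a *supergradient* at $x$ if, for all $x'$,
$$\Psi_0(x')\le\Psi_0(x)+g^T(x'-x)+\tfrac{L_0}2\|x'-x\|^2 .$$

**Lemma 3.** *Suppose that $\|g\|^2\ge2\mu_0\Psi_0(x)$ for every $x$ and every supergradient $g$ at $x$, where $0<\mu_0\le L_0$. For $0<\lambda<1/L_0$, let*
$$\Psi(w)=\max_x\{\Psi_0(x)-\|x-w\|^2/(2\lambda)\}.$$
*Then $\Psi$ satisfies Assumptions 1 and 2 with the constants $L_1=L_0/(1-\lambda L_0)$ and $\mu_0/(1-\lambda\mu_0)$. Its gradient is $\max\{L_1,1/\lambda\}$-Lipschitz. Also $\Psi\ge\Psi_0$, and $\Psi$ vanishes at the zeros of $\Psi_0$. Finally, $\nabla\Psi(w)=g$ if and only if $g$ is a supergradient at $w+\lambda g$, and then $\Psi(w)=\Psi_0(w+\lambda g)-\frac\lambda2\|g\|^2$.*

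*Proof.* The maximization is strongly concave. Its unique solution $x$ is characterized by $g=(x-w)/\lambda$ being a supergradient at $x$. Evaluate $\Psi(w+b)$ from below by using the same $x$, and from above by using the supergradient inequality. This gives
$$-\tfrac1{2\lambda}\|b\|^2\le\Psi(w+b)-\Psi(w)-g^Tb\le\tfrac{L_1}2\|b\|^2,$$
which yields the gradient formula and both smoothness claims. Next, $2\Psi(w)\le(1/\mu_0-\lambda)\|g\|^2$, which is the PL inequality. At a zero of $\Psi_0$, nonnegativity forces every supergradient to vanish, so $\Psi=0$ there. ∎

The next lemma is the main construction. It produces a point whose loss is nearly as large as its distance from a minimizer allows, and from which descent is nearly as slow as Lemma 2 allows.

Opening one new coordinate per step is the usual device of oracle lower bounds, used for PL losses in [11]. The arcs below tend to circle involutes as $\mu/L\to0$. Such involutes also occur in the study of self-approaching curves [17].

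**Lemma 4.** *Let $m\ge0$, $s_1,\dots,s_m\ge0$ and $\varepsilon>0$. There are a loss $\Psi$ on $\mathbb R^{2m+2}$ and a unit vector $u$ with the following properties. The loss satisfies Assumptions 1 and 2, and $\min\Psi=\Psi(0)=0$. Noiseless descent from $u$ with steps $s_1,\dots,s_m$ ends at a loss of at least $(1-\varepsilon)\frac L2\prod_ir(s_i)^2$.*

*Proof.* We may discard zero steps and pad with unused coordinates. Fix $L_0\in(\mu,L)$, and choose units of loss in which $L_0=1$. In Steps 1–3, the symbols $\omega,\nu,\alpha,r,s^\star$ refer to the pair $(\mu,L_0)$.

Fix $\epsilon_0>0$ smaller than $1$ and than every $s_i$. Split each step in two by setting
$$\tau_{2i-1}=\epsilon_0,\qquad \tau_{2i}=\frac{s_i-\epsilon_0}{1-\mu\epsilon_0},\qquad J=2m .$$
Let $\bar\tau_j$ and $\theta_j$ be the quantities in (4) for $s=\tau_j$. Then $\theta_j=0$ for odd $j$.

*Step 1: a monotone curve.* Let $f_0,\dots,f_J$ be the standard basis of $\mathbb R^{J+1}$. Start from $e_1=f_0$, $R_1=1$ and $x_1=\hat x_1=0$, and set
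$$e_{j+1}=\cos\theta_j\,e_j+\sin\theta_j\,f_j,\qquad R_{j+1}=r(\tau_j)R_j,$$
$$x_{j+1}=x_j+\omega\bar\tau_jR_je_j,\qquad \hat x_{j+1}=\hat x_j+\omega\tau_jR_je_j .$$
Put $\rho_j=\nu R_j$. We define a curve $\Gamma(\rho)$, $\rho\ge0$, with $\Gamma(\rho_j)=x_j+\omega R_je_j$. It is constant for $\rho\ge\rho_1$.

As $\rho$ decreases from $\rho_j$ to $\rho_{j+1}$, the curve runs through its $j$-th *piece*. The piece begins with the arc
$$\rho=\nu R_j\cos\omega\theta,\qquad\Gamma=x_j+R_j(\omega\cos\omega\theta\;T+\sin\omega\theta\;U),\qquad0\le\theta\le\theta_j,$$
where $T=\cos\theta\,e_j+\sin\theta\,f_j$ and $U=\sin\theta\,e_j-\cos\theta\,f_j$. Differentiation gives $d\Gamma/d\rho=-\alpha T$.

The piece continues with a segment on which $d\Gamma/d\rho=-\alpha T$ and $T=e_{j+1}$. By (4), this segment has length $\nu^2\omega R_j\bar\tau_j\cos\theta_j$. Using (4) again, together with $e_j=\cos\theta\,T+\sin\theta\,U$, we see that it ends at $x_{j+1}+\omega R_{j+1}e_{j+1}$, as required. The last piece, from $\rho_{J+1}$ to $0$, is a segment with $T=e_{J+1}$.

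Every tangent $T$ is a unit vector with nonnegative coordinates. Thus $\Gamma$ is $\alpha$-Lipschitz, and each of its coordinates is nonincreasing in $\rho$. On piece $i$ we have
$$T^T(\Gamma-x_i)\ge\rho/\alpha,\tag{10}$$
with equality on the arc and strict inequality inside the segment.

*Step 2: the loss.* Let $(\cdot)_+$ denote the coordinate-wise positive part. For $w\in\mathbb R^{J+1}$ and $y\in\mathbb R$, define
$$2\Psi_0(w,y)=\min_{\rho\in\mathbb R}\big\{(y-\rho)^2+\|(\Gamma(|\rho|)-w)_+\|^2\big\}=\min_{\rho\ge0}\big\{\rho^2+\|(\Gamma(\rho+|y|)-w)_+\|^2\big\}.$$
The two forms agree because $\Gamma$ is monotone. The first form shows that $\Psi_0-\frac12\|\cdot\|^2$ is concave. It also shows that $\Psi_0$ vanishes at the unit vector $o=(\omega e_1,\nu)$.

The $w$-part of a supergradient $g$ is a supergradient of $\Psi_0(\cdot,y)$. By Danskin's theorem for a minimum over a compact interval, it is a convex combination of the vectors $-(\Gamma(\rho+|y|)-w)_+$, where $\rho$ ranges over the minimizers in the second form.

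Take the largest such $\rho$, and let $D$ be the norm of its vector. By monotonicity, $\|g\|\ge D$. If $\rho>0$, comparison with slightly smaller values of $\rho$ gives $\rho\le\alpha D$, and this is trivial if $\rho=0$. Hence $2\Psi_0\le(1+\alpha^2)D^2\le\|g\|^2/\mu$. So Lemma 3 applies with $\mu_0=\mu$.

*Step 3: the trajectory.* Fix $j\le J+1$, and let $E(\rho)=\rho^2+\|(\Gamma(\rho)-\hat x_j)_+\|^2$.

A nonzero summand of $\hat x_j-x_j$ comes from some $i<j$ with $\theta_i=\pi/2$. It is nonnegative and supported on $f_0,\dots,f_{i-1}$. Since $e_{i+1}=f_i$, the vector $e_j$ and all tangents below level $\rho_j$ vanish on those coordinates. Therefore, for $\rho\le\rho_j$,
$$(\Gamma(\rho)-\hat x_j)_+=\Gamma(\rho)-x_j .$$
In particular $E(\rho_j)=R_j^2$.

On piece $i\ge j$ we have $T^T(x_i-x_j)\ge0$. So (10) gives $E'=2\rho-2\alpha T^T(\Gamma-x_j)\le0$. For odd $j$, piece $j$ starts with a segment of positive length, so the inequality is strict just below $\rho_j$.

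For $\rho>\rho_j$, the Lipschitz property gives
$$E(\rho)\ge\rho^2+\big(\omega R_j-\alpha(\rho-\rho_j)\big)_+^2\ge R_j^2+(\rho-\rho_j)^2 .$$

Thus $2\Psi_0(\hat x_j,0)=R_j^2$. For odd $j$ the minimizer $\rho_j$ is unique, so the only supergradient of $\Psi_0(\cdot,0)$ at $\hat x_j$ is $-\omega R_je_j$. By the choice of the $\tau_j$,
$$\hat x_{2i+1}=\hat x_{2i-1}+s_i\,\omega R_{2i-1}e_{2i-1}.$$
So $\hat x_1,\hat x_3,\dots,\hat x_{J+1}$ is the descent trajectory of $\Psi_0(\cdot,0)$.

*Step 4: smoothing.* For small $\lambda$, the function $\Psi$ of Lemma 3 satisfies Assumptions 1 and 2 with $(L,\mu)$. It is even in $y$, so descent from the origin stays in $\{y=0\}$.

The gradients of $\Psi$ are locally bounded, uniformly in $\lambda$, because $\Psi(o)=0$ and $\|\nabla\Psi\|^2\le2L\Psi$. Limits of supergradients are supergradients. By Lemma 3 and induction on $i$, the iterates therefore converge to $(\hat x_{2i+1},0)$ as $\lambda\to0$. Since $\Psi\ge\Psi_0$, the final loss has lower limit at least $\frac{L_0}2R_{J+1}^2$ in the original units.

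By continuity of (3), this value tends to $\frac L2\prod_ir(s_i)^2$ as $\epsilon_0\to0$ and $L_0\uparrow L$. Finally, translate $o$ to the origin and take $u=-o$. ∎

*Proof of Theorem 1(b).* Fix $\varepsilon\in(0,1)$. A *copy at scale $R$* is the loss $R^2\Psi(\cdot/R)$, with $\Psi$ from Lemma 4. We take $F$ to be a sum of copies on disjoint sets of coordinates. Scaling and summing preserve Assumptions 1 and 2, and the copies evolve separately.

The first copy is built for the steps $s_1,\dots,s_N$. It has scale $R=\sqrt{2\Delta/L}$, starts at $Ru$, and receives no noise. Its initial loss is at most $\Delta$, and its final loss is at least $(1-\varepsilon)\Delta\pi_0^2$.

Round $n$ has $K+1$ noise sources. Their shares of $v_n$ are $v=\sigma^2a_{k,n}^2$ for device $k$ and $v=qN_0\eta_n^2/K^2$ for the receiver. To each source with $v>0$, assign two copies built for the steps $s_{n+1},\dots,s_N$, at the scale given by $R^2=(1-\varepsilon)v/(2\varepsilon)$.

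These two copies start at their minimizer $0$ and stay there until round $n$. The source then displaces each of them independently, by $Ru$ with probability $\varepsilon$ and by $-\varepsilon Ru/(1-\varepsilon)$ otherwise. (Rare large noise is a standard device in stochastic lower bounds; see [18].) No other source acts on them.

The displacement has mean zero and total variance $v$. The expected final loss of the two copies is at least
$$2\varepsilon R^2(1-\varepsilon)\tfrac L2\pi_n^2=(1-\varepsilon)^2\tfrac L2v\pi_n^2 .$$
Summing over all copies gives at least $(1-\varepsilon)^2\Phi$, and at most $q_0$ coordinates are used.

It remains to meet the coordinate-wise variance bounds. The covariance of each source is isotropic on a plane. These planes are mutually orthogonal, and there are fewer than $q/2$ of them.

Rotate $\mathbb R^q$ so that they become the planes spanned by $(\cos(2\pi li/q))_{i=1}^q$ and $(\sin(2\pi li/q))_{i=1}^q$, for distinct integers $1\le l<q/2$. The projector onto each such plane has constant diagonal. So every coordinate of $\zeta_{k,n}$ has variance at most $\sigma^2/q$, and every coordinate of $z_n$ has variance at most $N_0$. Rotation preserves Assumptions 1 and 2. Letting $\varepsilon\to0$ completes the proof. ∎

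**Remark 1 (Comparison with [1]).** Theorem 1 of [1] has the form (5), with $r(s_n)^2$ replaced by
$$A_n=1-2\mu s_n+\mu L\sum_ka_{k,n}^2 .$$
Its proof drops the cross terms between devices, and the statement fails for every $K\ge2$. To see this, take $F=\frac L2\|w\|^2$, no noise, $N=1$, $h_{k,1}^2p_{k,1}=1$ and $\eta_1=2/L$. The gap does not change, yet $A_1=1-4(\mu/L)(1-1/K)<1$.

Restoring the cross terms gives the factor $1-2\mu s_n+\mu Ls_n^2$, which strictly exceeds $r(s_n)^2$ for $0<s_n\le s^\star$. For a round with $s_n>s^\star$, Assumptions 1 and 2 directly give the factor $\max\{1-2\mu s_n+\mu Ls_n^2,\,(Ls_n-1)^2\}$. Using it in place of $r(s_n)^2$ extends the upper bound to every policy.

**Remark 2 (Bounded noise).** In higher dimension, the lower bound holds on every sample path. Give each source $M$ copies, with $M$ odd and $R^2=(1-1/M)v$. Displace one uniformly chosen copy by $Ru$ and the others by $-Ru/(M-1)$. This noise has mean zero and squared norm exactly $v$. Its covariance is isotropic on a subspace of even dimension, so the same rotation applies. The final gap is then always at least $(1-\varepsilon)(1-1/M)\Phi$.

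### C. Small Dimension and Restricted Noise

Write $\Phi=\Phi_\Delta+\Phi_\sigma+\Phi_z$ for the terms of (5) that contain $\Delta$, $\sigma^2$ and $N_0$. For short steps, a simpler construction shows how much of the lower bound survives under narrower assumptions.

**Theorem 2.** *Let $q\ge3$ and $s_n\le1/L$ for all $n$.*

*(a) If $z_n$ must have i.i.d. entries, the worst-case gap is at least $\Phi_\Delta+\Phi_\sigma+(1-2/q)\Phi_z$.*

*(b) If $z_n$ must be AWGN of variance $N_0$, it is at least $\Phi_\Delta+\Phi_\sigma+(1-2/q)(\mu/L)\Phi_z$.*

*(c) If all noise must be Gaussian, with correlated entries allowed, it is $(1-o(1))\Phi$ as $q\to\infty$.*

*If $\nabla F$ must also be $L$-Lipschitz, these lower bounds hold with $\Phi_\sigma$ and $\Phi_z$ multiplied by $(L+\mu)/(2L)$.*

*Proof.* For $\lambda>0$, let $1/L_0=1/L+\lambda$ and $1/\mu_0=1/\mu+\lambda$. For $x=(x_0,y)\in\mathbb R\times\mathbb R^m$, put
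$$\Psi_0(x)=\tfrac12\min\{L_0\|y\|^2,\ \mu_0\|x\|^2\}.$$
Let $\mathcal T$ be the cone on which the two terms agree. Every supergradient at $x\in\mathcal T$ satisfies $g^Tx=2\Psi_0(x)=\mu_0\|x\|^2$, and hence $\|g\|^2\ge2\mu_0\Psi_0(x)$. Off $\mathcal T$, this inequality is immediate.

Lemma 3 gives a loss $\Psi$ with constants $(L,\mu)$. It is homogeneous of degree two and vanishes on $\{y=0\}$. For $x\in\mathcal T$, the vector $\mu x$ is a supergradient of $\Psi_0$ at $(1+\lambda\mu)x$. Therefore, on $\mathcal T$,
$$\nabla\Psi(x)=\mu x,\qquad\Psi(x)=\tfrac\mu2\|x\|^2=\tfrac{L_\lambda}2\|y\|^2,\qquad L_\lambda=L\,\frac{1+\lambda\mu}{1+\lambda L}.$$
So descent stays in $\mathcal T$, and a step $s$ multiplies the loss by $(1-\mu s)^2$. Choose $c$ such that $(c,y)\in\mathcal T$ whenever $\|y\|=1$.

(a) Take $m=q-2$. Give the remaining coordinate $x'$ the loss $\frac\mu2x'^2$, with initial value $\Delta$. By Jensen's inequality it contributes at least $\Phi_\Delta$. Start $\Psi$ at $(Rc,0)$.

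Let the device noise act on one coordinate of $y$, and the receiver noise on all $q$ coordinates. A source that displaces a coordinate with variance $v$ does so by $\pm R$ with probability $v/(2R^2)$ each, and by $0$ otherwise. The probability that this is the only nonzero displacement in the whole run is $(1-o(1))v/R^2$ as $R\to\infty$.

If that displacement occurs in round $n$ and in a coordinate of $y$, the final value of $\Psi$ is $\frac12L_\lambda R^2\pi_n^2$. Summing over these disjoint events gives $(L_\lambda/L)(\Phi_\sigma+(1-2/q)\Phi_z)$ in the limit.

(b) Take $m=1$ and the same device noise. Give the other $q-2$ coordinates $x'$ the loss $\frac\mu2\|x'\|^2$, with initial value $\Delta$. They contribute exactly $\Phi_\Delta+(1-2/q)(\mu/L)\Phi_z$.

On each event with a single device displacement, divide the trajectory of $x$ by $R$. As $R\to\infty$, the result converges to the rescaled trajectory without AWGN. Fatou's lemma then gives the contribution $(L_\lambda/L)\Phi_\sigma$.

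(c) Use one noiseless quadratic coordinate for $\Delta$. Give each source its own copy of $\Psi$, with $m$ even, started at $(c\sqrt v,0)$. Let the source displace $y$ by $\mathcal N(0,(v/m)I)$.

By rotational symmetry, the final loss is a continuous function of the length of this displacement, and that function does not depend on $m$. The length tends to $\sqrt v$ in probability. So the expected contribution has lower limit at least $\frac12L_\lambda v\pi_n^2$ as $m\to\infty$. Equalize the coordinate variances by the rotation used for Theorem 1(b). The matching upper bound is Theorem 1(a).

In all three cases, let $\lambda\to0$. For the last statement, take $\lambda=1/L$ instead. Then $\nabla\Psi$ is $L$-Lipschitz and $L_\lambda=(L+\mu)/2$. ∎

## IV. Power Control Optimization

We now minimize the true worst-case gap, with no restriction on the effective steps:
$$\textbf{P1:}\quad\min_{\{p_{k,n},\,\eta_n\ge0\}}\ W\quad\text{s.t. (2)}.$$
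The products in (5) couple all rounds. They disappear if we use $b_{k,n}=\pi_na_{k,n}$, $t_n=(\pi_n\eta_n/K)^2$ and $\pi_n$ as variables. This leads to the following problem in nonnegative variables $b,t,p,\pi$:
$$\begin{aligned}\textbf{P2:}\quad\min\ \ &\Delta\pi_0^2+\frac L2\sum_{n=1}^N\Big(\sigma^2\sum_kb_{k,n}^2+qN_0t_n\Big)\\
\text{s.t.}\ \ &\pi_{n-1}\ge\pi_n\cos\omega\theta-\mu\cos\theta\sum_kb_{k,n}\quad\text{for all }\theta\in[0,\pi/2],\\
&\sum_kb_{k,n}\le s^\star\pi_n,\qquad b_{k,n}^2\le h_{k,n}^2p_{k,n}t_n,\qquad\pi_N=1,\qquad\text{and (2)}.\end{aligned}$$

**Theorem 3 (Globally optimal power control).** *Problem P2 is convex. If $q\ge q_0$, then P1 and P2 have the same optimal value. Any solution of P2 gives a solution of P1 through*
$$\eta_n=\frac{K\sqrt{t_n}}{\pi_n},\qquad p^{\rm opt}_{k,n}=\frac{b_{k,n}^2}{h_{k,n}^2t_n},\tag{11}$$
*with $p^{\rm opt}_{k,n}=0$ when $b_{k,n}=0$. A solution exists if $\Delta>0$ and $N_0>0$.*

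*Proof.* The objective is convex, and each constraint is linear or a rotated second-order cone.

Take any feasible policy. In each round with $s_n>s^\star$, reduce $\eta_n$ until $s_n=s^\star$. This leaves $r(s_n)$ unchanged and does not increase $v_n$. The change of variables then gives a feasible point of P2. Its objective is at most the original $\Phi$, which is at most $W$ by Theorem 1(b).

Conversely, take a feasible point of P2. The constraint at $\theta=\pi/2$ gives $\pi_{n-1}\ge\pi_n\cos(\omega\pi/2)$, so every $\pi_n$ is positive. The policy (11) is feasible because $p^{\rm opt}_{k,n}\le p_{k,n}$. It has $a_{k,n}=b_{k,n}/\pi_n$, and hence $s_n\le s^\star$ and $\pi_{n-1}\ge r(s_n)\pi_n$. Thus $\prod_{j>n}r(s_j)\le\pi_n$. By Theorem 1(a), the worst-case gap of this policy is at most the objective.

If $\Delta,N_0>0$, a bound on the objective bounds $\pi_0$ and $t$. The constraints then bound the other variables, so the minimum is attained. ∎

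With peak constraints alone, the optimum can be explicit.

**Corollary 1.** *Let $q\ge q_0$, $\Delta>0$ and $\tilde P_k=\bar P_k$. Suppose that the numbers*
$$c_n=\min_{0\le p_k\le\bar P_k}\frac{\sigma^2\sum_kh_{k,n}^2p_k+qN_0}{\big(\sum_kh_{k,n}\sqrt{p_k}\big)^2}$$
*are finite and at least $2\mu\Delta$. Then the optimal value of P1 is*
$$\Big(\frac1\Delta+\frac{2\mu^2}L\sum_{n=1}^N\frac1{c_n}\Big)^{-1}.$$

*Proof.* As in Theorem 3, it suffices to minimize $\Phi$ over policies with $s_n\le s^\star$. For a given $s_n$, the least possible $v_n$ is $c_ns_n^2$. Moreover, $\Phi=\Delta_{N+1}$ for the recursion
$$\Delta_1=\Delta,\qquad \Delta_{n+1}=r(s_n)^2\Delta_n+\tfrac L2c_ns_n^2 .$$
The recursion is increasing in $\Delta_n$, so we may minimize round by round.

On $[0,s^\star]$ we have $r(s)\ge1-\mu s\ge0$. With $1-\mu s$ in place of $r(s)$, the minimum satisfies $1/\Delta_{n+1}=1/\Delta_n+2\mu^2/(Lc_n)$. It is attained at $s_n=2\mu\Delta_{n+1}/(Lc_n)\le1/L$, where $r(s_n)=1-\mu s_n$. ∎

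## V. Numerical Examples

The following values are computed from the formulas above. For $\mu/L=1/4$ we have $s^\star=\sqrt2/L$, and $r(s)=1/(2Ls)+Ls/4$ on $[1/L,s^\star]$. The table compares the factors that multiply the gap in one round.

| $Ls$ | $0.5$ | $1$ | $1.25$ | $\sqrt2$ |
|---|---|---|---|---|
| [1], with cross terms restored | 0.813 | 0.750 | 0.766 | 0.793 |
| Noiseless bound of [10, Thm. 3.1] | 0.766 | 0.563 | 0.531 | 0.528 |
| $r(s)^2$ | 0.766 | 0.563 | 0.508 | 0.500 |

Next take $K=1$ and $N_0=0$, which is ordinary stochastic gradient descent. If $2\mu\Delta\le\sigma^2$ and $q\ge q_0$, Corollary 1 shows that the best step-size schedule has worst-case gap exactly
$$\frac{L\sigma^2}{2\mu^2N+L\sigma^2/\Delta}.$$
The order $L\sigma^2/(\mu^2N)$ is known to be unavoidable for all first-order methods [12]. For this method and Assumption 1, the formula gives the exact value at every $N$.

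## VI. Conclusion

We determined the exact worst-case optimality gap of Air-FEEL under the descent inequality, the PL inequality and bounded noise variance. We also reduced globally optimal power control for this gap to a convex program.

Three questions remain open. When the receiver noise is both white and Gaussian, Theorem 2(b) does not determine the exact coefficient of $N_0$. For $L$-Lipschitz gradients and steps at most $1/L$, our bounds on the noise terms differ by a factor close to two. Finally, we have not determined the exact gap of policies with some $s_n>s^\star$, although Theorem 3 shows that they are never needed.
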